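\documentclass[a4paper,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Lip}{\operatorname{Lip}}

\begin{document}

\title[ADAM for tame Lipschitz residuals]{Convergence of ADAM with Constant Step Size for Tame Lipschitz Residuals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that Adam, with a small constant step size and arbitrary fixed momentum parameters, converges near every zero of a sum of squares of Lipschitz subanalytic functions. This covers the square loss of any ReLU network at any interpolating parameter, with full batches or with mini-batches reshuffled in any way. No smoothness, isolation or growth condition is required at the minimum. The loss is $O(n^{-1/\theta})$ for some $\theta<1$. It decays exponentially under a nonsmooth Polyak--\L{}ojasiewicz condition, which always holds for piecewise affine residuals. We also obtain global convergence without restarts.
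\end{abstract}

\maketitle

\section{Introduction}

Adam was proposed in \cite{KB} and has become a standard way of training neural networks, although it need not converge \cite{RKK}. With a constant step size, local exponential convergence at a nondegenerate minimum of a $C^2$ function was proved in \cite{BW}. Ferrera and G\'omez Gil \cite{FG} passed to locally Lipschitz objectives $C$. They assume that near the minimum $w^*$, wherever the gradient exists,
\begin{equation}\label{FG}
\|\nabla C(w)\|\le\mu_0\|w-w^*\|,\qquad \langle\nabla C(w),w-w^*\rangle\ge\delta_0\|w-w^*\|^2,
\end{equation}
and their choice of parameters forces $\beta_1\le1/5$. Their global result also needs a restart with new parameters, and a quadratic upper bound that excludes convex kinks.

Condition \eqref{FG} makes the minimum isolated and nondegenerate. The minima of a ReLU network are not isolated, they may form a singular set, and the loss may be very flat near them. For an analytic objective none of this prevents a descent method from converging, thanks to the \L{}ojasiewicz inequality \cite{AMA}. That argument starts from a decrease of the objective at every step, which fails at a kink.

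The nonsmooth theory offers three kinds of substitutes. With vanishing steps, Adam approaches critical points if its momentum parameters tend to one \cite{XHLT}, and bounded subgradient sequences converge for steps of order $1/n$ \cite{LS}; see \cite{CS} for rates. With constant steps, first order methods stay near strict minima or reach a neighborhood of the critical set \cite{JL,JLL,BLMP}; see \cite{Liu} for approximate stationarity of Adam. Finally, Polyak's step converges linearly if the function grows sharply and is either weakly convex \cite{DDMP} or uniformly semismooth along the solution set \cite{CD}. We know of no result, even for gradient descent, that gives convergence with a constant step at a general degenerate nonsmooth minimum.

Our purpose is to prove such a result for Adam at minima of zero loss. We call a function on $\R^N$ \emph{tame} if its restriction to every closed ball is globally subanalytic. Semialgebraic and analytic functions are tame, and so are sums, products, maxima and compositions of continuous tame functions. We consider
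\[
C=\sum_{i=1}^qC_i,\qquad C_i=F_i^2,\qquad f=\sqrt C,
\]
where the residuals $F_i:\R^N\to\R$ are tame and locally Lipschitz. Clarke's generalized gradient satisfies $\partial C_i=2F_i\,\partial F_i$. The case $q=1$ includes every tame, locally Lipschitz $C\ge0$ with $\|\nabla C\|^2\le\mathrm{const}\cdot C$ almost everywhere, since $\sqrt C$ is then Lipschitz.

\begin{definition}[Adam]
Let $\alpha,\varepsilon>0$, $\beta_1,\beta_2\in[0,1)$, and let $\lambda_n>0$ tend to $1$. Fix the number $b$ of batches in an epoch. For each $k$, let $I_{kb},\dots,I_{kb+b-1}$ be any partition of $\{1,\dots,q\}$. Starting from $w_0\in\R^N$ and $m_0=v_0=0$, choose any $\zeta_n\in\sum_{i\in I_n}\partial C_i(w_n)$ and put, componentwise,
\begin{gather*}
m_{n+1}=\beta_1m_n+(1-\beta_1)\zeta_n,\qquad v_{n+1}=\beta_2v_n+(1-\beta_2)\zeta_n^2,\\
w_{n+1}=w_n-\alpha\lambda_n\frac{m_{n+1}}{\sqrt{v_{n+1}+\varepsilon}}.
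\end{gather*}
\end{definition}

The usual bias correction is $\lambda_n=\sqrt{1-\beta_2^{n+1}}/(1-\beta_1^{n+1})$. With this choice and $q=b=1$, the definition contains the Adam algorithm of \cite{FG}.

Our main result is Theorem \ref{local}: \emph{every zero of $C$ has a neighborhood from which Adam converges to a zero of $C$, for all $\beta_1,\beta_2$ and all small $\alpha$.} Tameness is the only hypothesis that we add to those of \cite{FG}, and it replaces \eqref{FG}. Theorem \ref{global} extends the conclusion to whole sublevel sets when $\beta_2$ is close to $1$. Our threshold for $\alpha$ is not explicit, and we do not treat sampling with replacement.

Near a zero, an epoch resembles a subgradient step for $f$ of size $\eta$ proportional to $\alpha f$. We therefore need a descent inequality whose error is \emph{linear} in $\eta$, however many steps are taken. An error $\eta^\beta$ with $\beta<1$, or even $\eta\log(1/\eta)$, would eventually exceed $f$ for every fixed $\alpha$. Sections 2 and 3 prove such an inequality. The idea of following a sequence from one stratum to another comes from Lai and Song \cite{LS}, who use Lipschitz stratifications; see also \cite{CS}. The errors in \cite{LS} contain sums $\sum_k\eta_k^{1+\beta}$, which grow with the number of steps. We avoid them by testing against functions whose gradient is tangent to all strata at once, and by measuring nearness to a stratum in units of $f$.

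\section{Stratifications and Test Functions}

\emph{Definable} means globally subanalytic. We use cell decomposition, definable choice and the monotonicity theorem freely \cite{DM}. The norm is Euclidean, $d_X$ is the distance to $X$, and $K$ is a positive constant that may change from line to line.

A \emph{stratification} of a set $Z$ is a filtration $X^0\subset X^1\subset\dots\subset Z$, ending with $Z$, by closed definable sets such that $X^i\setminus X^{i-1}$ is empty or a $C^2$ manifold of dimension $i$. The components of these manifolds are the strata. The stratification is \emph{compatible} with a set if that set is a union of strata. Let $T_x$ be the tangent space at $x$ of the stratum of $x$, and $P_x$ the orthogonal projection onto it. A vector field $\xi$ is \emph{tangent} if $\xi(x)\in T_x$ throughout its domain.

\begin{theorem}[\cite{M}, \cite{P2}, {\cite[Proposition 1.5]{P1}}]\label{lipstrat}
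A compact definable set has a stratification with $X^0\ne\emptyset$, compatible with any finitely many given definable subsets, with the following property. If $X^{i-1}\subset W\subset X^i$, every Lipschitz tangent field $\xi$ on $W$ extends to a tangent field on $X^i$ with Lipschitz constant at most $K\Lip\xi$.
\end{theorem}

Taking $W=X^{i-1}\cup\{x\}$ and fields that vanish on $X^{i-1}$, we get
\begin{equation}\label{proj}
\|P_x-P_{x'}\|\le K\|x-x'\|/d_{X^{i-1}}(x)\qquad(x,x'\in X^i\setminus X^{i-1}).
\end{equation}
Stratifying a large ball and adding its exterior as an open stratum, we obtain stratifications of $\R^N$ with the same extension property and with $X^{N-1}$ compact. All stratifications of $\R^N$ below are of this kind.

\begin{definition}
A \emph{sheet} of dimension $j$ is a pair $(M,\varphi)$ as follows. The set $M\subset\R^N$ is bounded and, in suitable orthonormal coordinates, it is the graph of a definable $C^2$ map $\phi:O\to\R^{N-j}$ with bounded derivative, where $O\subset\R^j$ is open. The function $\varphi:M\to\R$ is definable and $C^2$. The \emph{slope} of the sheet is $s(y)=\|\nabla\varphi(y)\|$, the gradient being taken along $M$. If $j=0$, then $M$ is a point and $s=0$.
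\end{definition}

We need six more known facts.

\begin{enumerate}[label=(F\arabic*),wide]
\item A bounded definable set carrying a definable function splits into finitely many sheets. It also splits into finitely many definable sets in each of which any two points $x,x'$ are joined by a path of length at most $K\|x-x'\|$ \cite{K1}.

\item If $e(z,c)$ is definable, with $c\in\R$, there are finitely many definable functions $c_i(z)$ such that, off their graphs, $\partial_ce$ exists and $|\partial_ce|\min_i|c-c_i(z)|\le K|e|$. This follows by differentiating the preparation theorem \cite{P2,LR}. That theorem writes $e$, cell by cell, as a monomial $a(z)|c-\vartheta(z)|^r$ times an analytic unit evaluated at bounded monomials with the same center $\vartheta$.

\item The domain of a positive definable function has a finite definable partition on each part of which the function lies between two positive multiples of a product of powers of distances to definable sets \cite{V}.

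\item For each sheet there are $\theta,\rho\in(0,1)$ such that $s(y)\ge(2\varphi(y))^\theta$ whenever $0<\varphi(y)\le2\rho$. This is the \L{}ojasiewicz inequality \cite{K2}, with the constant absorbed by enlarging $\theta$. It is vacuous for $j=0$ and small $\rho$.

\item If $F$ is tame and locally Lipschitz, each closed ball has a stratification on whose strata $F$ is $C^1$ and for which $\langle g,\xi\rangle=dF(x)\xi$ whenever $g\in\partial F(x)$ and $\xi\in T_x$ \cite{BDLS}.

\item Let $Z\subset\R^N$, and let $\omega:Z\to\R^N$ be $A$-Lipschitz with $|\langle\omega(x),x'-x\rangle|\le A\|x'-x\|^2$ on $Z$. There is $\psi\in C^{1,1}(\R^N)$ with $\psi=0$ and $\nabla\psi=\omega$ on $Z$, and $\Lip\nabla\psi\le KA$. This is Whitney's extension theorem; see \cite{W}.
\end{enumerate}

The second estimate of the next lemma goes back to Parusi\'nski \cite{P2}. We derive it in the form that we need. It is understood that the stratification is compatible with the domain, that the function is $C^1$ on the strata, and that $d$ is the differential along them. Both conclusions pass to refinements, so we may impose them for finitely many functions at once.

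\begin{lemma}\label{deriv}
\begin{enumerate}[label=\textup{(\arabic*)},wide]
\item For a Lipschitz definable function $G$ on a closed ball, there is a stratification such that $dG\,\xi$ is $K\Lip\xi$-Lipschitz on that ball for every Lipschitz tangent field $\xi$.
\item For a definable function $e$ on a bounded set, there is a stratification such that $|de\,\xi|\le K|e|\Lip\xi$ for every Lipschitz tangent field $\xi$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $\Lip\xi\le1$.

(1) Apply Theorem \ref{lipstrat} to the graph of $G$, project the strata to the ball, and refine. On vectors tangent to the strata of the graph, the norm is at most $K$ times the norm of the horizontal part. We show by induction on $i$ that $\hat\xi=(\xi,dG\,\xi)$ is $K$-Lipschitz on the skeleton $X^i$ of the graph. It vanishes on $X^0$.

After subtracting a Lipschitz tangent extension of $\hat\xi|_{X^{i-1}}$, we may assume $\hat\xi=0$ on $X^{i-1}$. Then $\|\hat\xi\|\le Kd_{X^{i-1}}$. For $x,x'\in X^i\setminus X^{i-1}$, \eqref{proj} gives $\|P_{x'}\hat\xi(x)-\hat\xi(x)\|\le K\|x-x'\|$. The vector $\hat\xi(x')-P_{x'}\hat\xi(x)$ is tangent at $x'$, and its horizontal part has norm at most $K\|x-x'\|$. The claim follows.

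(2) The property can be checked on the parts of a finite partition, and it is preserved by products and powers. By (F3), it suffices to treat distances $d_W>0$ and functions $e$ with $1/K\le e\le K$.

In the first case we may take $W$ compact and the stratification compatible with it. Let $z\in W$ be nearest to $x$. Then $x-z\perp\xi(z)$, and $d_W\le\|\cdot-z\|$ with equality at $x$. Hence the derivative of $d_W$ along $\xi(x)$ is $\langle x-z,\xi(x)-\xi(z)\rangle/\|x-z\|$, whose modulus is at most $d_W(x)$.

In the second case we use induction on the dimension of the domain. By (F1) we may assume that $(M,e)$ is a sheet of dimension $j\ge1$. Apply (F2) to each coordinate of $O$. We get a nonempty compact definable set $X\supset\overline M\setminus M$, of dimension less than $j$, with $\|\nabla e\|\le K/d_X$.

The function $G$ equal to $e\,d_X$ on $M$ and to $0$ on $X$ is Lipschitz. Indeed, if $\|y-y'\|$ is a small fraction of $d_X(y)$, we integrate over the segment in $O$ that joins their base points; otherwise we use $G\le Kd_X$. Extend $G$ to a Lipschitz definable function on a ball containing $M\cup X$. By (1), for a stratification compatible with $X$, the function $dG\,\xi$ is $K$-Lipschitz and vanishes on $X$. Thus $|dG\,\xi|\le Kd_X\le KG$ on $M$. This settles $e=G/d_X$ on $M\setminus X$, and the induction hypothesis settles $M\cap X$.
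\end{proof}

A \emph{test function} for a stratification is a function $u\in C^{1,1}(\R^N)$ whose gradient is tangent. We write $[u]=\Lip\nabla u$.

\begin{lemma}\label{test}
For each stratification there is $K$ with the following properties.
\begin{enumerate}[label=\textup{(\arabic*)},wide]
\item If $j\ge1$, $y\in X^j\setminus X^{j-1}$ and $p\in T_y$, there is a test function with $\nabla u(y)=p$ and $[u]\le K\|p\|/d_{X^{j-1}}(y)$.
\item For any $x,x'\in\R^N$ there is a test function with $u(x)-u(x')=\|x-x'\|^2$, $\nabla u(x)=0$ and $[u]\le K$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first describe a correction. Let $1\le i<N$, and let $u\in C^{1,1}$ have gradient tangent on $X^{i-1}$. Put $\omega(x)=(I-P_x)\nabla u(x)$ on $X^i$. Extend $\nabla u|_{X^{i-1}}$ to a tangent field $\xi$ on $X^i$ by Theorem \ref{lipstrat}. Then $\omega=(I-P)(\nabla u-\xi)$ and $\|\nabla u-\xi\|\le K[u]d_{X^{i-1}}$. By \eqref{proj}, $\omega$ is $K[u]$-Lipschitz.

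Split $X^i\setminus X^{i-1}$ as in the second part of (F1), and let $Y$ be one of the pieces. Integrating \eqref{proj} along a short path gives
\[
\|(I-P_x)(x'-x)\|\le K\|x'-x\|^2/d_{X^{i-1}}(x)\qquad(x,x'\in Y).
\]
Hence $|\langle\omega(x),x'-x\rangle|\le K[u]\|x'-x\|^2$ on $Y$.

Let $Z$ consist of the zeros of $\omega$ in $X^i$ and the zeros of $\nabla u$ in $\R^N$. For $x\in Y$ and $z\in Z$ we have $\|\omega(x)\|\le K[u]\|x-z\|$. So (F6) applies to the field equal to $\omega$ on $Y$ and to $0$ on $Z$. The function $u-\psi$ has the same value and gradient as $u$ on $Z\supset X^{i-1}$, its gradient is tangent on $Y$, and $[u-\psi]\le K[u]$.

Repeat this for every piece, and then for $i+1,\dots,N-1$. After a fixed number of steps we have a test function. The value and the gradient are unchanged at every point of the initial set $Z$.

For (1), start at $i=j$ with $\langle p,\cdot-y\rangle$ times a cutoff function supported in the ball of radius $d_{X^{j-1}}(y)/2$ about $y$. For (2), let $r=\|x-x'\|$. The interval $(0,r)$ contains an open interval of length $r/(1+\#X^0)$ that avoids the distances from $x$ to the points of $X^0$. Start at $i=1$ with a function of $\|\cdot-x\|$ that passes from $r^2$ to $0$ across this interval and is constant on either side. Its gradient vanishes at $x$, at $x'$ and on $X^0$.
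\end{proof}

The next lemma replaces the part of a sheet that lies near a smaller set by sheets of lower dimension.

\begin{lemma}\label{replace}
Let $(M,\varphi)$ be a sheet and $X$ a nonempty compact definable set. There are $K$ and finitely many sheets of dimension at most $\dim X$ with the following property. For each $y\in M$, one of them, $(M',\varphi')$ with slope $s'$, has a point $z$ such that
\[
\|z-y\|\le Kd_X(y),\qquad|\varphi'(z)-\varphi(y)|\le Ks(y)d_X(y),\qquad s'(z)\le Ks(y).
\]
\end{lemma}

\begin{proof}
We first find finitely many definable functions $c_i$ on $\R^N$ with
\begin{equation}\label{BL}
\min_i|\varphi(y)-c_i(z)|\le Ks(y)\|y-z\|\qquad(y\in M,\ z\in\R^N).
\end{equation}
For $c\in\varphi(M)$, let $\lambda(z,c)$ be the infimum of $s(y)\|y-z\|$ on $\{\varphi=c\}$. For $t>0$, choose definably $y=y(z,t,c)$ with $\varphi(y)=c$ and $s(y)\|y-z\|<\lambda(z,c)+t$. Differentiating in $c$ gives $1\le s(y)\|\partial_cy\|$. By (F2), applied to the coordinates of $y-z$,
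\[
\min_i|c-c_i(z,t)|\le K(\lambda(z,c)+t).
\]
As $t\to0$, each $c_i(z,t)$ has a limit in $[-\infty,\infty]$. Let $c_i(z)$ be this limit when it is finite, and $0$ otherwise. Then \eqref{BL} holds.

We now use induction on $k=\dim X$. Choose definably a nearest point $\pi(y)\in X$, and split each pair $(X,c_i)$ into sheets. By \eqref{BL}, $M$ is a finite union of definable sets $Y$, each with a sheet $(M',\varphi')$ such that $\pi(Y)\subset M'$ and $|\varphi-\varphi'\circ\pi|\le Ks\,d_X$ on $Y$. If $k=0$, then $s'=0$ and we are done.

Otherwise, take a stratification compatible with all the sets $Y$ and $M'$, for which Lemma \ref{deriv}(2) holds for $\varphi-\varphi'\circ\pi$ and for the coordinates of $y-\pi(y)$ on each $Y$. Let $\Lambda$ be a large constant, $y\in Y$, $z=\pi(y)$ and $d'=d_{X^{k-1}}(z)$.

If $d'\le\Lambda d_X(y)$, then $d_{X^{k-1}}(y)\le(\Lambda+1)d_X(y)$, and we use the sheets given by the induction hypothesis for $X^{k-1}$.

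If $d'>\Lambda d_X(y)$, then $T_z=T_zM'$. We claim that $s'(z)\le3s(y)$, and we may assume $s'(z)>0$. Lemma \ref{test} gives a tangent field with $\xi(z)=\nabla\varphi'(z)/s'(z)$ and $\Lip\xi\le K/d'$. Both $\xi(y)$ and $d\pi(y)\xi(y)$ are within $K/\Lambda$ of $\xi(z)$, and
\[
|\langle\nabla\varphi(y),\xi(y)\rangle-\langle\nabla\varphi'(z),d\pi(y)\xi(y)\rangle|\le Ks(y)/\Lambda.
\]
Thus $(1-K/\Lambda)s'(z)\le(1+K/\Lambda)s(y)$, which proves the claim for large $\Lambda$.
\end{proof}

\section{A Descent Inequality}

In this section $f$ may be any Lipschitz definable function on a closed ball $B$. Fix $L>0$ and a stratification $\mathcal S_0$, compatible with $B$, on whose strata in $B$ the function $f$ is $C^1$. All other stratifications will refine $\mathcal S_0$, so their test functions are also test functions for $\mathcal S_0$. For a test function we put
\[
\Gamma u(x)=df(x)\nabla u(x)\qquad(x\in B).
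\]

\begin{definition}
An \emph{$\eta$-chain} is a finite sequence $(x_k)$ in $B$, with weights $t_k\in(0,\eta]$, such that $\|x_{k+1}-x_k\|\le Lt_k$ and
\begin{equation}\label{chain}
|u(x_{k+1})-u(x_k)+t_k\Gamma u(x_k)|\le[u]\,\eta\,t_k
\end{equation}
for every test function $u$ of $\mathcal S_0$.
\end{definition}

By (F5) and Taylor's formula, subgradient sequences with steps at most $\eta$ are $K\eta$-chains for suitable $\mathcal S_0$ and $L$. We measure the nearness of $x\in B$ to a point $y$ of a sheet by
\[
\Delta(x,y)=|f(x)-\varphi(y)|+s(y)\|x-y\|.
\]

\begin{lemma}\label{model}
For a sheet $(M,\varphi)$ of dimension $j\ge1$ there are a stratification compatible with $M$ and a constant $K$ with the following property. Let $y\in M\setminus X^{j-1}$, $d=d_{X^{j-1}}(y)$, $p=\nabla\varphi(y)$ and $s=\|p\|$.
\begin{enumerate}[label=\textup{(\arabic*)},wide]
\item If $y'\in M$ and $\|y'-y\|\le d/K$, then $s/2\le s(y')\le2s$ and
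\[
|\varphi(y')-\varphi(y)-\langle p,y'-y\rangle|\le Ks\|y'-y\|^2/d.
\]
\item If $x\in B$, $\|x-y\|\le d/K$ and $u$ is a test function, then
\[
|\Gamma u(x)-\langle\nabla u(y),p\rangle|\le K\bigl([u]+\|\nabla u(y)\|/d\bigr)\Delta(x,y).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\pi(t,t')=(t,\phi(t))$ on $B\cap(O\times\R^{N-j})$. Take a stratification compatible with $M$ and $\overline M\setminus M$, for which Lemma \ref{deriv}(2) holds for $f-\varphi\circ\pi$ and for the coordinates of $x-\pi(x)$ and $\nabla\varphi$. On $M\setminus X^{j-1}$ we have $T_y=T_yM$. By Lemma \ref{test}(1), the derivative of $\nabla\varphi$ at such a point has norm at most $Ks(y)/d_{X^{j-1}}(y)$.

Since $\overline M\setminus M\subset X^{j-1}$ and $\phi$ has bounded derivative, $O$ contains a ball of radius $d/K$ about the base point of $y$. A point $y'$ as in (1) is therefore joined to $y$, over a segment, by a path in $M$ of length at most $K\|y'-y\|$ that stays at distance at least $d/2$ from $X^{j-1}$. Gronwall's inequality gives
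\begin{equation}\label{grad}
\|\nabla\varphi(y')-p\|\le Ks\|y'-y\|/d,
\end{equation}
and integration proves (1).

For (2), put $y'=\pi(x)$. Both $\|y'-y\|$ and $\|y'-x\|$ are at most $K\|x-y\|$, so $|f(x)-\varphi(y')|\le K\Delta(x,y)$ by (1). Lemma \ref{deriv}(2) gives
\begin{align*}
|\Gamma u(x)-\langle\nabla\varphi(y'),d\pi(x)\nabla u(x)\rangle|&\le K[u]\Delta(x,y),\\
\|d\pi(x)\nabla u(x)-\nabla u(y)\|&\le K[u]\|x-y\|.
\end{align*}
Together with \eqref{grad}, these inequalities prove (2).
\end{proof}

For a chain, a number $\kappa\in[0,1]$ and indices $k<n$, put
\begin{gather*}
S(k,n)=\sum_{i=k}^{n-1}t_i,\qquad H(k,n)=f(x_k)-f(x_n),\\
E(k,n)=\frac{\|x_n-x_k\|^2}{S(k,n)}+\kappa^2S(k,n).
\end{gather*}
All three are $0$ for $k=n$. By Cauchy--Schwarz, $E(k,n)\le E(k,l)+E(l,n)$ for $k\le l\le n$. For a single step, $E$ and $|H|$ are at most $K\eta$.

\begin{definition}
A finite family $\mathcal F$ of sheets is \emph{sufficient} if there are $A\ge1$ and $\theta,\rho\in(0,1)$ such that
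\begin{equation}\label{suff}
E(0,n)\le A\,(H(0,n)+A\eta)
\end{equation}
whenever $x_0,\dots,x_n$ is an $\eta$-chain and the following two conditions hold.
\begin{enumerate}[label=(\alph*)]
\item $\Delta(x_k,y)\ge A\eta$ for every $k$ and every point $y$ of every sheet of $\mathcal F$.
\item Either $\kappa=0$, or $\kappa=a^\theta$ with $A\eta\le a\le f(x_k)\le\rho$ for every $k$.
\end{enumerate}
\end{definition}

This property persists if $A$ or $\theta$ is increased or $\rho$ is decreased.

\begin{proposition}\label{step}
If $\mathcal F\cup\{(M,\varphi)\}$ is sufficient, then so is $\mathcal F\cup\mathcal F'$ for some finite family $\mathcal F'$ of sheets of dimension less than $j=\dim M$. For $j=0$ the family $\mathcal F'$ is empty.
\end{proposition}

\begin{proof}
Let $A,\theta,\rho$ be the given constants. We may assume that (F4) holds for $(M,\varphi)$ with these $\theta,\rho$. If $j\ge1$, take the stratification of Lemma \ref{model}, and let $\mathcal F'$ be given by Lemma \ref{replace} for $X=X^{j-1}$.

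We shall choose a large $\Lambda$, and then a larger $A'\ge2A$. Constants $K$ may depend on $A$, but not on $\Lambda$ or $A'$. Consider a chain and a number $\kappa$ that satisfy (a) and (b) for $\mathcal F\cup\mathcal F'$ with the constant $A'$.

Put $\tau=A\eta$. Call an index $k$ \emph{close} if $\Delta(x_k,y)<\tau$ for some $y\in M$, which we call a \emph{witness}. Every witness satisfies
\begin{equation}\label{kappa}
s(y)\ge\kappa.
\end{equation}
Indeed, if $\kappa=a^\theta$, then $\tau\le a/2$ and $a/2\le\varphi(y)\le2\rho$, so (F4) applies.

Call $[k,n]$ a \emph{gap} if no index strictly between $k$ and $n$ is close. Apply the hypothesis to the interior of a gap, and estimate the first and last steps directly. We obtain a constant $K_1\ge1$ such that, on every gap,
\begin{equation}\label{gap}
0\le E(k,n)\le A\,(H(k,n)+K_1\tau).
\end{equation}
If no index is close, this finishes the proof.

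\emph{Step 1: the case $j=0$.} Here $\varphi$ is a constant $c$, and $\kappa=0$ by \eqref{kappa}. Let $k$ and $n$ be the first and last close indices. Any index between them is joined by gaps to a close index on each side. So \eqref{gap} gives $|f(x_i)-c|\le K\tau$ for $k\le i\le n$.

Apply Lemma \ref{deriv}(2) to $f-c$, and let $u$ be the function of Lemma \ref{test}(2) for $x_k,x_n$. Then $|\Gamma u(x_i)|\le K\tau$. Summing \eqref{chain} gives $\|x_n-x_k\|^2\le K\tau S(k,n)$. Thus $E(k,n)\le K\tau$, and $|H(k,n)|\le2\tau$. Adding the initial and final gaps proves \eqref{suff} for large $A'$.

\emph{Step 2: windows.} From now on $j\ge1$. For $A'$ large in terms of $\Lambda$, every witness satisfies
\begin{equation}\label{far}
s(y)\,d_X(y)\ge\Lambda^2\tau.
\end{equation}
Otherwise Lemma \ref{replace} would give a point $z$ of a sheet of $\mathcal F'$ with $\Delta(x_k,z)\le K(1+\Lambda^2)\tau<A'\eta$, contrary to (a).

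Fix a close index $k$ with witness $y$, and let $d,p,s$ be as in Lemma \ref{model}. Then $s,d>0$ and $\|x_k-y\|\le d/\Lambda^2$. Let $u_0$ be a test function with $\nabla u_0(y)=p$ and $[u_0]\le Ks/d$. Lemma \ref{model}(2) and \eqref{far} give $\Gamma u_0(x_k)\ge s^2/2$. Also $\Gamma u_0(x_k)\le K\|\nabla u_0(x_k)\|\le Ks$, because $f$ is Lipschitz. Hence $s\le K$.

It follows that
\[
W(i)=|H(k,i)|+s\|x_i-x_k\|+s^2S(k,i)
\]
changes by at most $K\tau$ in one step. Let $n$ be the first index after $k$ with $W(n)>\Lambda\tau$, and call $[k,n]$ a \emph{complete window}. If there is no such index, let $n$ be the end of the chain, and call the window \emph{incomplete}. For large $\Lambda$ and $k\le i\le n$ we have
\begin{equation}\label{window}
W(i)\le2\Lambda\tau,\qquad\Delta(x_i,y)\le3\Lambda\tau,\qquad\|x_i-y\|\le3\Lambda\tau/s\le3d/\Lambda.
\end{equation}
So Lemma \ref{model}(2) applies throughout the window.

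\emph{Step 3: two estimates in a window.} Let $u$ be the function of Lemma \ref{test}(2) for $x_k,x_n$. Since $\|\nabla u(y)\|\le K\tau/s\le Kd$, we have $|\Gamma u(x_i)|\le K\Lambda\tau$. Summing \eqref{chain}, and using \eqref{kappa} and \eqref{window}, we get
\begin{equation}\label{E}
E(k,n)\le K\Lambda\tau.
\end{equation}
For $u_0$ we have $|\Gamma u_0(x_i)-s^2|\le K\Lambda\tau s/d$. By \eqref{chain}, \eqref{window} and \eqref{far},
\[
|u_0(x_i)-u_0(x_k)+s^2S(k,i)|\le K\Lambda^2\tau^2/(sd)\le K\tau.
\]
The same bound holds for $|u_0(x_i)-u_0(y)-\langle p,x_i-y\rangle|$, by Taylor's formula. Therefore
\begin{equation}\label{drift}
|\langle p,x_i-x_k\rangle+s^2S(k,i)|\le K\tau\qquad(k\le i\le n).
\end{equation}

\emph{Step 4: a complete window has $H(k,n)\ge2K_1\tau$.} Let $l$ be the last close index in $[k,n]$, with witness $y'$. Then
\[
\|y-y'\|\le4\Lambda\tau/\min\{s,s(y')\}.
\]
Both witnesses satisfy \eqref{far}. Applying Lemma \ref{model}(1) at the one with the smaller slope, we get $s/2\le s(y')\le2s$. Thus $\|y-y'\|\le8\Lambda\tau/s$, and the same lemma at $y$ gives $|\varphi(y')-\varphi(y)-\langle p,y'-y\rangle|\le K\tau$. Since $\Delta(x_k,y)<\tau$ and $\Delta(x_l,y')<\tau$, \eqref{drift} yields
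\begin{equation}\label{drop}
|H(k,l)-s^2S(k,l)|\le K\tau.
\end{equation}

Suppose that $H(k,n)<2K_1\tau$. The interval $[l,n]$ is a gap, so $H(l,n)\ge-K_1\tau$. By \eqref{drop}, the numbers $s^2S(k,l)$, $|H(k,n)|$ and $H(l,n)$ are at most $K\tau$. Then $E(l,n)\le K\tau$ by \eqref{gap}. Using \eqref{drift} at $l$ and at $n$,
\[
s^2S(l,n)\le s\|x_n-x_l\|+K\tau\le\sqrt{K\tau\,s^2S(l,n)}+K\tau.
\]
Hence $s^2S(l,n)\le K\tau$, and so $s^2S(k,n)\le K\tau$. Now \eqref{E} gives $s\|x_n-x_k\|\le K\sqrt\Lambda\,\tau$. Altogether $W(n)\le K\sqrt\Lambda\,\tau$. For large $\Lambda$ this contradicts $W(n)>\Lambda\tau$.

\emph{Step 5: conclusion.} Follow the chain to its first close index, run a window, follow a gap to the next close index, and continue in this way. Gaps may have length zero. The chain splits into an initial gap, pairs made of a complete window and a gap, and at most one incomplete window.

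For large $A'$, Steps 3 and 4 give $E\le A'(H-K_1\tau)$ on each complete window. On each gap $E\le A'(H+K_1\tau)$. So the errors cancel within each pair. On the incomplete window, $|H|\le\Lambda\tau$ and $E\le A'(H+2\Lambda\tau)$. By subadditivity, the whole chain satisfies $E\le A'(H+(K_1+2\Lambda)A\eta)$. This is \eqref{suff} once $A'\ge(K_1+2\Lambda)A$.
\end{proof}

\begin{theorem}\label{descent}
There are $K_*>0$ and $\theta,\rho\in(0,1)$ such that, for every $\eta>0$, every $\eta$-chain $x_0,\dots,x_n$ of total weight $S>0$ satisfies
\[
\frac{\|x_n-x_0\|^2}{S}\le K_*\bigl(f(x_0)-f(x_n)+K_*\eta\bigr).
\]
If $K_*\eta\le a\le f(x_k)\le\rho$ for all $k$, then also
\[
a^{2\theta}S\le K_*\bigl(f(x_0)-f(x_n)+K_*\eta\bigr).
\]
\end{theorem}

\begin{proof}
Split $(B,f)$ into sheets. This family is sufficient, because $\Delta(x,x)=0$ and so no chain satisfies (a). Apply Proposition \ref{step} repeatedly to a sheet of largest dimension. After finitely many steps, the empty family is sufficient.
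\end{proof}

In particular, $f$ never rises by more than $K_*\eta$ along a chain.

\section{Local Convergence}

We return to $f=\sqrt C$. Fix a closed ball $B$ and a point $w^*$ in its interior. Choose $\mu$ so that $f$ is $\mu/2$-Lipschitz on $B$ and $\sum_i\|\zeta^i\|\le\mu f(w)$ whenever $w\in B$ and $\zeta^i\in\partial C_i(w)$. Put
\[
\gamma=\alpha/\sqrt\varepsilon,\qquad D_n=\operatorname{diag}\sqrt{\varepsilon/(v_{n+1}+\varepsilon)}.
\]
Then $w_{n+1}=w_n-\gamma\lambda_nD_nm_{n+1}$, $0<D_n\le I$ and $\|I-D_n\|\le(\|v_{n+1}\|_\infty/\varepsilon)^{1/2}$. We begin with the two moments.

\begin{lemma}\label{memory}
Assume that $\chi:=\gamma\mu^2\sup_n\lambda_n\le(1-\max\{\beta_1,\beta_2\})/4$. As long as $w_0,\dots,w_n\in B$,
\[
\|m_{n+1}\|\le2\mu f(w_n),\qquad\|v_{n+1}\|_\infty\le4\mu^2f(w_n)^2,
\]
and $f(w_n)\ge\frac34f(w_{n-1})$ if $n\ge1$.
\end{lemma}

\begin{proof}
The case $n=0$ is clear. The bound on $m_n$ gives $f(w_n)\ge(1-\chi)f(w_{n-1})$. The induction continues because $2\beta_1/(1-\chi)+1-\beta_1\le2$ and $4\beta_2/(1-\chi)^2+1-\beta_2\le4$.
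\end{proof}

The following notion describes the effect of one epoch.

\begin{definition}
Let $0<\gamma\le\nu\le1$, $x,x'\in B$ and $h=f(x)>0$. The step from $x$ to $x'$ is a \emph{$\nu$-sweep} if
\[
x'=x-\sum_{i=1}^q\sigma^i\zeta^i+r,\qquad\zeta^i\in\partial C_i(z_i),\quad z_i\in B,
\]
where
\[
|\sigma^i-\gamma|\le\nu\gamma,\quad\|z_i-x\|\le\nu h,\quad\|r\|\le\nu\gamma h,\quad\|r\|\,\|x-w^*\|\le\nu\gamma h^2.
\]
In a sequence of sweeps, $\gamma$ is the same at every step.
\end{definition}

\begin{lemma}\label{sweep}
There are $\mathcal S_0$, $L$ and $K$ such that any sequence of $\nu$-sweeps along which $f\le\bar h$ is a $K\nu\bar h$-chain, with weights $t_k=2\gamma f(x_k)$.
\end{lemma}

\begin{proof}
Take $\mathcal S_0$ compatible with $\{w^*\}$ and $B\cap\{f=0\}$, so that (F5) and both parts of Lemma \ref{deriv} hold for every $F_i$ on $B$. For a test function $u$ we have $\nabla u(w^*)=0$. Moreover, $\Gamma_i=dF_i\,\nabla u$ is $K[u]$-Lipschitz, $|\Gamma_i|\le K[u]|F_i|$, and $\sum_iF_i\Gamma_i=f\,\Gamma u$.

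In a sweep, $\|\zeta^i\|\le Kh$ and $\|x'-x\|\le K\gamma h$. By (F5), $\langle\nabla u(z_i),\zeta^i\rangle=2F_i(z_i)\Gamma_i(z_i)$. Therefore
\[
|\langle\nabla u(x),\zeta^i\rangle-2F_i(x)\Gamma_i(x)|\le K[u]\nu h^2,\qquad|F_i(x)\Gamma_i(x)|\le K[u]h^2.
\]
Also $|\langle\nabla u(x),r\rangle|\le[u]\|x-w^*\|\|r\|\le[u]\nu\gamma h^2$. Taylor's formula now gives
\[
|u(x')-u(x)+2\gamma h\,\Gamma u(x)|\le K[u]\nu\gamma h^2,
\]
which is \eqref{chain}.
\end{proof}

\begin{proposition}\label{halving}
There are $\nu_0,\rho_0,K>0$ and $\theta\in(0,1)$ such that every finite or infinite sequence of $\nu_0$-sweeps with $f(x_0)\le\rho_0$ satisfies
\[
\|x_k-x_0\|\le Kf(x_0)^{1-\theta},\qquad\gamma k\le Kf(x_k)^{-2\theta}.
\]
\end{proposition}

\begin{proof}
Take $\theta,\rho,K_*$ from Theorem \ref{descent}, and $\rho_0=\rho/2$. For small $\nu_0$, one sweep multiplies $f$ by a number in $[3/4,5/4]$.

Divide the sequence into stages. A stage starts at an index $k$, with $h=f(x_k)$, and ends when $f\le h/2$ for the first time; the next stage starts there. By Lemma \ref{sweep}, any part of the sequence on which $f\le2h$ is an $\eta$-chain with $K_*\eta\le h/4$, if $\nu_0$ is small.

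We claim that $h/4\le f\le5h/4$ throughout the stage. If this holds up to some index before the end, the next value of $f$ lies in $[3h/8,2h]$. Theorem \ref{descent} then shows that it is at most $h+K_*\eta\le5h/4$. This proves the claim.

Apply both inequalities of Theorem \ref{descent}, with $a=h/4$, from $k$ to an index $i$ of the stage. They give
\[
S(k,i)\le Kh^{1-2\theta},\qquad\|x_i-x_k\|^2\le KhS(k,i)\le Kh^{2-2\theta}.
\]
Since $S(k,i)\ge\gamma h(i-k)/2$, we also get $\gamma(i-k)\le Kh^{-2\theta}$. The value of $h$ at least halves from one stage to the next. Summing the two geometric series proves the proposition.
\end{proof}

For exponential convergence we use a Polyak--\L{}ojasiewicz condition that is stable under small displacements.

\begin{definition}
The objective is \emph{$\delta$-steep} at a point $w$ with $C(w)>0$ if there is a unit vector $e$ such that $\langle\sum_i\zeta^i,e\rangle\ge\delta f(w)$ whenever $\zeta^i\in\partial C_i(z_i)$ and $\|z_i-w\|\le\delta f(w)$.
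\end{definition}

\begin{lemma}\label{steep}
For each $\delta>0$ there are $\omega\in(0,1)$ and $K$ with the following property. Let $x_0,\dots,x_\ell$ be a sequence of $\nu$-sweeps with $\nu\le\omega$ and $\gamma\ell\le\omega$. If $C$ is $\delta$-steep at $x_0$, then
\[
f(x_\ell)\le(1-\omega\gamma\ell+K\nu)f(x_0).
\]
\end{lemma}

\begin{proof}
Let $h=f(x_0)$. For small $\omega$, we have $h/2\le f(x_k)\le2h$, and all the points $z_i$ of all the sweeps lie within $\delta h$ of $x_0$. Hence
\[
\langle x_0-x_\ell,e\rangle\ge\gamma\ell h(\delta-K\nu)\ge\gamma\ell h\delta/2.
\]
The total weight is at most $4\gamma\ell h$. By Lemma \ref{sweep} and Theorem \ref{descent},
\[
\gamma\ell h\delta^2/16\le K_*\bigl(h-f(x_\ell)+K\nu h\bigr).
\]
It remains to take $\omega\le\delta^2/(16K_*)$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{local}
Let $C(w^*)=0$, let $B$ be a closed ball with $w^*$ in its interior, and let $\varepsilon>0$. There are a neighborhood $U$ of $w^*$ and $\theta\in(0,1)$ with the following property.

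For all $\beta_1,\beta_2\in[0,1)$ and every sequence $(\lambda_n)$ there is $\bar\alpha>0$ such that, if $0<\alpha\le\bar\alpha$, every run of Adam with $w_0\in U$ stays in $B$ and converges to a point $w_\infty$ with $C(w_\infty)=0$. Moreover,
\[
C(w_n)=O\bigl(n^{-1/\theta}\bigr),\qquad\|w_n-w_\infty\|=O\bigl(n^{-(1-\theta)/(2\theta)}\bigr).
\]
The same holds for every run that reaches $U$ without having left $B$.

If, for some $\delta>0$, $C$ is $\delta$-steep at all points near $w^*$ where it is positive, then $U$ and $\bar\alpha$ can be chosen so that $C(w_n)$ and $\|w_n-w_\infty\|$ tend to zero exponentially.
\end{theorem}

\begin{proof}
Fix $\nu\le\nu_0$, and take $\gamma\le\nu$ small enough for Lemma \ref{memory}. If $f(w_0)=0$, the run is constant. Otherwise $f(w_n)>0$ as long as the run stays in $B$.

We remove the momentum by the usual shift (compare \cite{GFJ}):
\[
\sigma_n=\gamma(1-\beta_1)\sum_{i\ge n}\beta_1^{i-n}\lambda_i,\qquad y_n=w_n-\frac{\beta_1}{1-\beta_1}\sigma_nm_n.
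\]
Since $\sigma_n=(1-\beta_1)\gamma\lambda_n+\beta_1\sigma_{n+1}$, we have
\begin{equation}\label{shift}
y_{n+1}=y_n-\sigma_n\zeta_n+r_n,\qquad r_n=\gamma\lambda_n(I-D_n)m_{n+1}.
\end{equation}
Choose $n_1$ with $|\lambda_n-1|\le\nu$ for $n\ge n_1$. While the run stays in $B$, Lemma \ref{memory} gives
\begin{equation}\label{small}
\|w_{n+1}-w_n\|+\|y_n-w_n\|\le K'\gamma f(w_n),
\end{equation}
where $K'$ depends on $\mu$, $\beta_1$ and $(\lambda_n)$. For $n\ge n_1$ we also have $|\sigma_n-\gamma|\le\nu\gamma$ and $\|r_n\|\le8\mu^2\gamma f(w_n)^2/\sqrt\varepsilon$.

Put $x_k=y_{kb}$. Let $R$ be small, with $B(w^*,2R)\subset B$. Suppose that $kb\ge n_1$, that the run has not left $B$ up to time $kb$, and that $x_k\in B(w^*,R)$. Let $h=f(x_k)\le\mu R/2$. For small $\gamma$, \eqref{small} shows that $w_{kb},\dots,w_{kb+b}$ and $x_{k+1}$ lie in $B(w^*,2R)$, are within $\nu h$ of $x_k$, and satisfy $f\le2h$.

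Sum \eqref{shift} over the epoch. Each residual occurs exactly once, and the total error satisfies $\|r\|\le32b\mu^2\gamma h^2/\sqrt\varepsilon$. So the step from $x_k$ to $x_{k+1}$ is a $\nu$-sweep, provided that $R$ is small in terms of $\nu,\mu,b,\varepsilon$ only.

Choose $R_0$ so small that every $x\in B(w^*,2R_0)$ satisfies $f(x)\le\rho_0$ and $\|x-w^*\|+Kf(x)^{1-\theta}<R$, with the constants of Proposition \ref{halving}. Let $U=B(w^*,R_0)$. This set does not depend on $\beta_1,\beta_2$ or $(\lambda_n)$.

Suppose that the run reaches $U$ without having left $B$. For small $\gamma$, \eqref{small} keeps $w_n$ and $y_n$ in $B(w^*,2R_0)$ during the next $n_1+b$ steps. These steps include a time $k_0b\ge n_1$. By induction and Proposition \ref{halving}, all $x_k$ with $k\ge k_0$ lie in $B(w^*,R)$ and form a sequence of $\nu$-sweeps. The proposition then gives $f(x_k)=O(k^{-1/(2\theta)})$. Applied from a large index $k$, it gives $\|x_l-x_k\|\le Kf(x_k)^{1-\theta}$ for all $l\ge k$. Thus $(x_k)$ converges to a zero of $C$ at the stated rates, and \eqref{small} transfers them to $(w_n)$.

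In the steep case, take $R$ so small that steepness holds in $B(w^*,R)$. With the constants of Lemma \ref{steep}, take $\nu\le\omega/2$ and $K\nu\le\omega^2/4$, and choose $\ell$ with $\omega/2\le\gamma\ell\le\omega$. Then $f(x_{k+\ell})\le(1-\omega^2/4)f(x_k)$ for $k\ge k_0$. Since $\|x_{k+1}-x_k\|\le K\gamma f(x_k)$, the iterates converge exponentially too.
\end{proof}

\begin{remark}
The proof uses only two properties of $\partial F_i$: local boundedness and (F5). Both hold for definable conservative fields \cite{BP}. So the theorem remains true when the derivatives of the residuals are computed by backpropagation. The proof also applies with the denominator $\sqrt{v_{n+1}}+\sqrt\varepsilon$. Taking $D_n=I$, it applies to gradient descent and to the heavy ball method.
\end{remark}

\begin{remark}
The square cannot be replaced by a lower power. Let $C(w)=|w|^\kappa$ on $\R$, with $1\le\kappa<2$, and let $\beta_1=\beta_2=0$ and $\lambda_n=1$. For every $\alpha>0$ we have $|w_{n+1}|>|w_n|$ whenever $w_n\ne0$ is small enough. Some extra condition is also needed for an exponential rate, as $C(w)=w^4$ shows.
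\end{remark}

We end the section with three families for which the convergence is exponential.

\begin{example}\label{examples}
Let $C(w^*)=0$. In each of the following cases there is $\delta>0$ such that $C$ is $\delta$-steep at all points near $w^*$ where it is positive.
\begin{enumerate}[label=(\arabic*),wide]
\item $q=1$ and \eqref{FG} holds. Thus, for tame objectives, exponential convergence under \eqref{FG} holds for every $\beta_1<1$.
\item Any vectors $g_i\in\partial F_i(w^*)$, $i=1,\dots,q$, are linearly independent. This is a nonsmooth form of positivity of the tangent kernel of a network.
\item All the $F_i$ are piecewise affine, with finitely many pieces. Examples are $\|Aw-a\|_\infty^2$ and the phase retrieval loss $\sum_i(|\langle a_i,w\rangle|-c_i)^2$. No rank condition is needed.
\end{enumerate}
\end{example}

\begin{proof}
Let $w$ be near $w^*$, $h=f(w)>0$ and $\|z_i-w\|\le\delta h$.

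(1) Integration along almost every ray gives $\delta_0\|w-w^*\|^2\le2C(w)\le\mu_0\|w-w^*\|^2$. In particular, \eqref{FG} by itself makes $\sqrt C$ Lipschitz near $w^*$. The inequalities \eqref{FG} pass to generalized gradients, so
\[
\langle\zeta^1,w-w^*\rangle\ge\delta_0\|z_1-w^*\|^2-\mu_0\|z_1-w^*\|\,\delta h.
\]
For small $\delta$, take $e=(w-w^*)/\|w-w^*\|$.

(2) The independence persists on small compact convex neighborhoods $G_i$ of the sets $\partial F_i(w^*)$. These contain $\partial F_i(z_i)$ when $w$ is near $w^*$. The convex set $2\sum_iF_i(w)G_i$ is at distance at least $h/K$ from the origin, and $\sum_i\zeta^i$ is within $K\delta h$ of it. Let $e$ point to its element of least norm, and take $\delta$ small.

(3) Consider the affine pieces $l$ of each $F_i$ that are active somewhere within distance $\delta h$ of $w$. They vanish at $w^*$, and $|l(w)-F_i(w)|\le K\delta h$. There are only finitely many possible collections of pieces. Hence the projection $z$ of $w$ onto their common zero set satisfies $\|w-z\|\le Kh$. Since $\langle\nabla l,w-z\rangle=l(w)$, and $\partial F_i(z_i)$ lies in the convex hull of the gradients of the active pieces,
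\[
\Bigl\langle\sum_i\zeta^i,w-z\Bigr\rangle\ge2h^2-K\delta h^2.
\]
For small $\delta$, take $e=(w-z)/\|w-z\|$.
\end{proof}

\section{Reaching the Convergence Basin}

Call $w$ \emph{critical} if $0\in\sum_i\partial C_i(w)$. For $q=1$ this is criticality in Clarke's sense. Far from the zeros of $C$, the matrices $D_n$ need not be near $I$. However, they vary slowly when $\beta_2$ is near $1$, and this allows us to use Lemma \ref{steep} in a fixed metric.

\begin{theorem}\label{basin}
Let $0<c_0<c<c'$. Assume that $\{C\le c'\}$ is compact and contains no critical point with $C>0$. For all $\beta_1\in[0,1)$ and $\varepsilon>0$ there is $\bar\beta_2<1$ with the following property. For each $\beta_2\in[\bar\beta_2,1)$ and each sequence $(\lambda_n)$, if $\alpha$ is small enough, every run with $C(w_0)\le c$ reaches $\{C\le c_0\}$ without leaving $\{C\le c'\}$.
\end{theorem}

\begin{proof}
Let $B$ be a ball with $\{C\le c'\}$ in its interior. Separation, upper semicontinuity of the $\partial C_i$ and compactness give $\delta>0$ such that $C$ is $\delta$-steep on $Q=\{c_0\le C\le c'\}$. Let $G=\mu\max_Bf$. While the run stays in $B$, we have $\|\zeta_n\|,\|m_n\|\le G$ and $\|v_n\|_\infty\le G^2$. So $D_n$ lies in a fixed compact set $\mathcal D$ of positive diagonal matrices.

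Fix $D\in\mathcal D$. Consider $\ell$ consecutive epochs that start at a time $n$ with $w_n\in Q$, the run having stayed in $B$ until then. Suppose that $\|\lambda_kD_k-D\|\le3/\ell$ during these epochs. For $\gamma$ small in terms of $\ell$, they stay in $B$ and have $f\ge\sqrt{c_0}/2$. Put
\[
y_k=w_n-\gamma D\sum_{i=n}^{k-1}\zeta_i\qquad(n\le k\le n+\ell b).
\]
From $\zeta_i=m_{i+1}+\frac{\beta_1}{1-\beta_1}(m_{i+1}-m_i)$ we obtain
\[
y_k-w_k=\gamma\sum_{i=n}^{k-1}(\lambda_iD_i-D)m_{i+1}-\frac{\gamma\beta_1}{1-\beta_1}D(m_k-m_n).
\]
Hence $\|y_k-w_k\|\le K\gamma$, where $K$ does not depend on $\ell$, $\beta_2$ or $(\lambda_i)$.

Pass to the variable $D^{-1/2}w$ and the residuals $F_i\circ D^{1/2}$. The points $y_n,y_{n+b},\dots,y_{n+\ell b}$ become a sequence of sweeps with $r=0$, $\sigma^i=\gamma$ and $\nu=K_D\gamma$, in a ball containing the image of $B$. Steepness on $Q$ persists, with another $\delta$. By Lemma \ref{steep}, for small $\gamma$,
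\[
f(w_{n+\ell b})\le f(w_n)-\omega_D\gamma\ell+K_D'\gamma,
\]
with positive constants independent of $\ell$, $\beta_2$ and $(\lambda_i)$. Choose $\ell=\ell_D$ so that the right side is at most $f(w_n)-\gamma$.

Cover $\mathcal D$ by finitely many balls with centers $D\in\mathcal D$ and radii $1/\ell_D$. Let $\bar\ell$ be the largest of these $\ell_D$. Since $\|v_{n+1}-v_n\|_\infty\le(1-\beta_2)G^2$, we can choose $\bar\beta_2$ so that $D_n$ changes by at most $1/\bar\ell$ in $\bar\ell b$ steps. Given $\beta_2$ and $(\lambda_n)$, choose a multiple $n_1$ of $b$ with $|\lambda_n-1|\le1/\bar\ell$ for $n\ge n_1$.

For small $\gamma$, the first $n_1$ steps stay in $\{C\le(c+c')/2\}$, and any $\bar\ell$ epochs that start in this set stay in $\{C\le c'\}$. Whenever an epoch starts in $Q\cap\{C\le(c+c')/2\}$ at a time $n\ge n_1$, choose a ball of the cover that contains $D_n$. The estimate above applies to its center $D$, so $f$ drops by at least $\gamma$ in the next $\ell_D$ epochs. This can be repeated only finitely many times.
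\end{proof}

\section{Global Convergence}

The two preceding theorems concern the same algorithm, so no change of parameters is needed when the run enters the basin.

\begin{theorem}\label{global}
Let $0<c<c'$. Assume that $\{C\le c'\}$ is nonempty and compact, and contains no critical point with $C>0$. For all $\beta_1\in[0,1)$ and $\varepsilon>0$ there is $\bar\beta_2<1$ with the following property. For each $\beta_2\in[\bar\beta_2,1)$ and each sequence $(\lambda_n)$ there is $\bar\alpha>0$ such that, if $0<\alpha\le\bar\alpha$, every run of Adam with $C(w_0)\le c$ converges to a global minimum of $C$.

The rates of Theorem \ref{local} hold for some $\theta<1$. If the steepness condition of that theorem holds near each zero of $C$, the convergence is exponential.
\end{theorem}

\begin{proof}
A minimum of $C$ is critical, so the compact set $\{C=0\}$ is nonempty. Let $B$ be a ball with $\{C\le c'\}$ in its interior. Cover $\{C=0\}$ by finitely many of the neighborhoods $U$ of Theorem \ref{local}. They do not depend on $\beta_2$, and their union contains $\{C\le c_0\}$ for some $c_0\in(0,c)$.

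Take $\bar\beta_2$ from Theorem \ref{basin}. Given $\beta_2$ and $(\lambda_n)$, let $\bar\alpha$ be the least of the finitely many thresholds involved. The run reaches one of the sets $U$ without leaving $B$, and Theorem \ref{local} applies.
\end{proof}

The square of any tame norm satisfies \eqref{FG}, by Euler's identity, and has no critical point other than the origin. Theorem \ref{global} therefore gives exponential convergence from any bounded set, for every $\beta_1<1$, once $\beta_2$ is near $1$ and $\alpha$ is small. This includes $\|w\|_\infty^2$, the example that motivates \cite{FG}.

\end{document}
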